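# The Limits of Federated Conformal Prediction under Partial Score Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates a prediction set from scores held by many clients. Kang et al. (2024) certified its coverage against a Byzantine minority, and asked how the break point changes when an attacker can alter only some of the scores. We answer this question for $K$ clients with $n$ scores each, of whom $K_m$ may alter at most $b$ scores each and $B$ in total. We first determine the break point exactly at every sample size. If $b<n$, a number of benign clients independent of $K$ suffices. If $b<n/2$ and $K$ is large, no benign client is needed. We then give an explicit sharp threshold for the coverage intervals that can be certified with many clients. Finally, we determine the minimax coverage error up to universal constants, simultaneously in $K,n,K_m,b,B$ and the miscoverage level $\alpha$. The rate contains a new regime, in which the relative error vanishes even though the attacker can rewrite as many scores as the whole $\alpha$-tail contains.

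## 1 Introduction

Prediction sets let a model report several plausible outcomes with a guarantee that the true one is usually among them. *Conformal prediction* (Vovk et al., 2005) builds such sets from calibration scores. *Federated conformal prediction* (FCP) does so when the scores are spread over institutions such as hospitals (Lu et al., 2023; Humbert et al., 2023).

The guarantee depends on the integrity of those scores. Rob-FCP (Kang et al., 2024) protects it by discarding clients whose score histograms look unusual, which requires a benign majority. However, corruption can be widespread and shallow: every hospital may hold a few falsified records. Kang et al. (Appendix A) therefore ask for the break point as a function of the per-client and total manipulation budgets, and suggest that it can exceed $\lceil K/2\rceil$.

In this paper, we determine both the break point and the best achievable coverage error. A client that can alter $b$ scores can move any order statistic by at most $b$ ranks. Among many clients, a few will have unusually many scores in the tail, and the attacker can neither hide these clients nor convincingly invent them. They allow calibration even when the tail of a typical client has been erased.

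**Technical Contributions:**

- We give a necessary and sufficient finite-sample condition for breakdown under all three budgets (Theorem 1).
- We compute the exact budget at which a coverage interval ceases to be certifiable as $K\to\infty$, and construct an optimal attack (Theorem 2).
- We prove matching upper and lower bounds on the coverage error for all parameter values, with universal constants (Theorem 3).

## 2 Preliminaries

### 2.1 Federated conformal prediction

Each of $K$ clients holds $n$ nonconformity scores. All scores are independent draws from an unknown continuous distribution on $\mathbb R$. Heterogeneous clients are discussed in Appendix A.

A *rule* maps the clients' unordered score lists to a threshold $\hat t\in[-\infty,\infty]$, and the prediction set contains the labels with score at most $\hat t$. For a test score $S$, write $m(t)=\mathbb P[S>t]$. The coverage given the calibration data is $1-m(\hat t)$, and the target is $1-\alpha$. The threshold $+\infty$ returns every label.

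We write $\lambda=n\alpha$ for the expected number of tail scores per client, and $t_v$ for a point with $m(t_v)=v$. For integers $z$, let
$$T_v(z)=\mathbb P[\mathrm{Bin}(n,v)\ge z],\qquad f_v(z)=\mathbb P[\mathrm{Bin}(n,v)=z].$$

### 2.2 Byzantine-robust calibration

Theorem 1 of Kang et al. (2024) states two-sided coverage bounds that hold with probability $1-\beta$ when $K_m<K/2$ clients report arbitrarily. With equal sample sizes and $H$ histogram bins, its Byzantine penalty is at least of order $HK_m/\sqrt n$. We study guarantees of the same type. Our lower bounds allow the server to see every reported score, so they also apply to all sketches.

## 3 Partial manipulation and its break point

### 3.1 Threat model

A set of at most $K_m$ clients is malicious. It is chosen independently of the scores and is unknown to the server. The attacker knows the distribution and sees all scores. It replaces at most $b$ scores of each malicious client, and at most $B$ scores in total. Here $1\le K_m\le K$, $1\le b\le n$ and $B\ge1$ are integers known to the server. The Byzantine model is the case $b=n$, $B=nK_m$.

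The possible vectors of numbers of replaced scores form the set
$$\mathcal D=\Big\{d\in\{0,\dots,b\}^K:\ |\mathrm{supp}\,d|\le K_m,\ \textstyle\sum_k d_k\le B\Big\}.$$

### 3.2 Calibration rules

Let $Z_k(t)$ be the number of scores above $t$ reported by client $k$. Let $N_z(t)$ be the fraction of clients with $Z_k(t)\ge z$. Given a set $\mathcal A$ of *accepted* count vectors that is closed under decreasing coordinates, define
$$\hat t=\inf\{t: Z(t)\in\mathcal A\}.\tag{1}$$
Since $Z(t)$ is nonincreasing,
$$Z(t_p)\in\mathcal A\ \Rightarrow\ m(\hat t)\ge p,\qquad Z(t_q)\notin\mathcal A\ \Rightarrow\ m(\hat t)\le q.\tag{2}$$

Three choices recur below.

- The *pooled rule* accepts when $\sum_kZ_k(t)$ is at most a cutoff.
- The *rank-$z$ rule* accepts when $N_z(t)$ is at most a cutoff. It is a quantile-of-quantiles estimator (Humbert et al., 2023) and needs only each client's $z$-th largest score.
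- The *budget rule* takes $\mathcal A=\mathcal D$. It accepts when all reported scores above $t$ could be forged.

### 3.3 Exact break point

We say that a rule *withstands* the budget if it has two properties.

1. **Validity.** For every distribution and attack, $\mathbb P[m(\hat t)>\alpha]\le\beta$.
2. **Boundedness.** For every clean data set, $\hat t$ has a finite upper bound over all permitted manipulations.

The second property is the finite-sample breakdown criterion of Donoho and Huber (1983). It prevents the attacker from driving the prediction set to the full label set.

**Theorem 1 (Exact break point).** *Let $\alpha,\beta\in(0,1)$, and let $X=(X_1,\dots,X_K)$ have independent $\mathrm{Bin}(n,\alpha)$ coordinates. Let $E$ be the event that $X=d+d'$ for some $d,d'\in\mathcal D$ with $d$ supported on $\{1,\dots,K_m\}$. Some rule withstands the budget if and only if $\mathbb P[E]\le\beta$. In that case the budget rule does.*

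**Corollary 1.** *(a) Some rule withstands the budget whenever*
$$\mathbb P[X_1\le b]^{K-K_m}\;\mathbb P[X_1\le 2b]^{K_m}\le\beta.$$
*For $K_m=K$ and $B=bK$, this condition is also necessary.*

*(b) Fix $b=n$ and put $\theta=1-(1-\alpha)^n$. Let $K\to\infty$ with $K_m/K\to\varepsilon$ and $B/K\to\gamma$. If*
$$\varepsilon>\frac{\theta}{1+\theta}\quad\text{and}\quad\gamma>\lambda\max\{1-\varepsilon,\tfrac12\},$$
*then eventually no rule withstands the budget. If either inequality is strictly reversed, then eventually some rule does.*

**Remark.** **(R1)** Part (b) recovers the break point $1/2$ when $n\alpha$ is large and the total budget does not bind. **(R2)** Once $b<n$, the break point is at least $K-C(n,b,\alpha,\beta)$. If $2b<n$ and $K$ is large, all clients may be malicious. **(R3)** Take $n=100$, $\alpha=0.1$, $b=10$ and $\beta=0.05$. Since $\mathbb P[X_1\le10]<0.59$, six benign clients suffice against any number of malicious ones.

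*Proof sketch.* The attacker erases the part $d$ of a distant tail. The remaining part $d'$ could have been forged, so a bounded rule must ignore it. The complete proof is in Appendix B.1.

## 4 Optimal coverage guarantees

A rule that avoids breakdown can still be very conservative. We now ask how tightly coverage can be controlled on both sides.

### 4.1 Exactly which intervals can be certified

Fix $n$, $b$, $\varepsilon\in(0,1]$ and $0<p<q<1$. For $1\le z\le n$, put $G(z)=T_q(z)-T_p(z)$ and
$$U_z=(1-\varepsilon)T_p(z)+\varepsilon T_p(z-b),\qquad L_z=(1-\varepsilon)T_q(z)+\varepsilon T_q(z+b).$$
With a malicious fraction $\varepsilon$, these are the largest expected value of $N_z(t_p)$ and the smallest expected value of $N_z(t_q)$ allowed by the per-client budget. Define
$$c_\uparrow=\sum_{x=1}^n\Big(\max_{x\le z\le n}\big[(1-\varepsilon)G(z)+\varepsilon T_q(z+b)\big]-\varepsilon T_p(x)\Big)_+,$$
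$$c_\downarrow=\sum_{x=1}^n\Big(\varepsilon T_q(x)-\min_{1\le z\le x}\big[\varepsilon T_p(z-b)-(1-\varepsilon)G(z)\big]\Big)_+.$$
The *attack cost* of the interval $(p,q)$ is
$$\Gamma=\begin{cases}\max\{n(q-p)/2,\ c_\uparrow,\ c_\downarrow\}&\text{if }L_z\le U_z\text{ for all }z,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 2 (Sharp threshold for certification).** *Fix $\gamma>0$ and let $K\to\infty$.*

*(a) Suppose $\gamma<\Gamma$, $K_m\le\varepsilon K$ and $B\le\gamma K$. Then some rule satisfies $p<m(\hat t)<q$ with probability $1-e^{-\Omega(K)}$, for every distribution and attack.*

*(b) Suppose $\gamma\ge\Gamma$, $K_m\ge\min\{K,(\varepsilon+\xi)K\}$ and $B\ge(\gamma+\xi)K$ for a fixed $\xi>0$. Then every rule violates $p<m(\hat t)<q$ with probability at least $1/2-e^{-\Omega(K)}$, for some distribution and attack.*

**Remark.** **(R1)** Without a total budget, the threshold is simply whether $L_z>U_z$ for some $z$. A rank-$z$ rule attains it, so one number per client is optimal. **(R2)** In that case, take $q=\alpha\to0$ with $n,b,\varepsilon$ fixed. Since $T_v(z)\asymp v^z$ for $0\le z\le n$, the largest certifiable $p$ has order $\alpha^{n/(n-b)}$ if $\varepsilon<1$ and $b<n$. It has order $\alpha^{n/(n-2b)}$ if $\varepsilon=1$ and $2b<n$. In the first case the best rank is $z=n$, so the upper quantile is calibrated from each client's *smallest* score.

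*Proof sketch.* Each way in which $\gamma<\Gamma$ can hold gives a monotone test. Conversely, we construct two attacks that produce the same law of reported counts at tail probabilities $p$ and $q$, each at cost at most $\Gamma$ per client. See Appendices B.2 and B.3.

### 4.2 Minimax coverage error

Theorem 2 may use events so rare that a moderate number of clients will never exhibit them. Our last result holds for every $K$. Let $R$ be the infimum of all $\eta$ for which some rule satisfies
$$\mathbb P\big[\,|m(\hat t)-\alpha|>\eta\alpha\,\big]\le\tfrac14$$
for every distribution and attack. Thus $\alpha R$ is the minimax coverage error. The rule $\hat t=\infty$ shows that $R\le1$.

Put $\varepsilon=K_m/K$. Let $\mu(\varepsilon)=\varepsilon\sqrt{\log(e/(1-2\varepsilon))}$ for $\varepsilon<1/2$, and $\mu(\varepsilon)=\infty$ otherwise. Let $D_0\ge1$ solve $\lambda D_0\log D_0=\log K$, and set
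$$D=\min\{1/\alpha,\ \max\{2,D_0\}\}.$$
When $\lambda K\ge1$, $\lambda D$ is the order of the largest tail count among the $K$ clients.

**Theorem 3 (Minimax coverage error).** *For all $\alpha\in(0,1/2]$, all $K,n,K_m,b$, and all $1\le B\le bK_m$,*
$$R\asymp\min\Big\{1,\ \frac1{\sqrt{\lambda K}}+\min\{E_{\rm pool},E_{\rm med},E_{\rm tail}\}\Big\}$$
*with universal constants, where*
$$E_{\rm pool}=\frac B{\lambda K},\qquad E_{\rm med}=\frac{\mu(\varepsilon)}{\min\{\lambda,\sqrt\lambda\}},\qquad E_{\rm tail}=\frac{\log(2+\varepsilon D^b)}{\lambda D}.$$

**Remark.** **(R1)** The three terms correspond to the pooled rule, the rank-$\lceil\lambda\rceil$ rule and the rank-$\lceil\lambda D/8\rceil$ rule. No other method improves on the best of these by more than a constant factor. Only the second needs a benign majority. **(R2)** Suppose $\lambda\ge\max\{1,\log K\}$ and $\varepsilon\le1/4$. Then changing $\lceil\sqrt{n\alpha}\rceil$ scores per malicious client is already as harmful, up to constants, as changing all of them. **(R3)** The term $E_{\rm tail}$ is specific to per-client budgets. Take $\alpha=1/n$, $b=1$ and $K_m=B=K$, with $K\to\infty$ and $\log K\le n$. The total budget equals the expected size of the whole tail, yet
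$$R\asymp\frac{(\log\log K)^2}{\log K}\longrightarrow0.$$
With the same total budget and $b=n$, we have $R\asymp1$. **(R4)** For $b=n$, $B=nK_m$, fixed $\alpha$ and $\varepsilon\le1/4$, the rate is $(\varepsilon+K^{-1/2})/\sqrt n$. This special case is the familiar rate for untrusted batches (Section 5).

*Proof sketch.* For the lower bound, we censor counts at a multiple of $\lambda D$ and apply the attack from Theorem 2. We verify its feasibility using the curvature of a beta density near the mean, and ratios of binomial tails far from it. See Appendices B.4 and B.5.

## 5 Related work

**Byzantine-robust conformal prediction** was introduced by Kang et al. (2024), whose open question we address. Lari et al. (2026) combine robust calibration with partial model sharing during training, and allow malicious calibration reports to be arbitrary. Dubey et al. (2026) study nodes that all score the same questions. In the centralized setting, Zargarbashi et al. (2024) and Scholten and Günnemann (2025) certify coverage against a total poisoning budget, and Clarkson et al. (2024) analyze contaminated calibration data. The term $E_{\rm pool}$ is the rank-shift bound behind total-budget certificates. Remark (R3) after Theorem 3 shows that a per-client budget can improve on it by an unbounded factor. The rank-$z$ rules are due to Humbert et al. (2023), who use them without an attacker.

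**Learning from untrusted batches** originates with Qiao and Valiant (2018), who proved the $\varepsilon/\sqrt n$ lower bound for fully corrupted batches. Cho et al. (2025) obtain local rates for a contaminated binomial proportion, which correspond to $E_{\rm med}$ for small $\varepsilon$. We do not claim that term as new. The closest work with per-client budgets is Aliakbarpour et al. (2026), on mean estimation. Their lower bound assumes a per-batch budget at least logarithmic in the inverse fraction of fully corrupted batches, and in that range the cap gives no gain over pooled corruption. Our bounds hold for all budgets, including small ones. Zhang et al. (2026) study partial corruption of mixture estimates under a benign majority for each component.

**Robust testing** supplies our general strategy. Huber (1968) converts robust tests into confidence limits, and Chen et al. (2018) derive lower bounds by making two contaminated laws coincide. The additional difficulty here is to make them coincide while moving each count by at most $b$, at the least total cost.

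## 6 Conclusion

We determined the break point, the certifiable coverage intervals and the minimax coverage error of FCP under partial score manipulation. A per-client budget can replace the assumption of a benign majority, and three simple rules together attain the optimal rate.

## A Limitations and future works

We treat threshold rules, equal sample sizes and known budgets. Our results are sharp for identically distributed clients.

The lower bounds remain valid when heterogeneity is allowed. If every client's tail function is within $\sigma$ of $m$, the upper bounds hold with the coverage interval widened by $\sigma$ on each side. Indeed, the clean counts at $t_{p-\sigma}$ can be coupled below independent $\mathrm{Bin}(n,p)$ counts. If every permitted change of the larger counts lies in $\mathcal A$, so does every permitted change of the smaller ones. The argument at $t_{q+\sigma}$ is symmetric. We do not determine the optimal dependence on $\sigma$.

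## B Omitted proofs

### B.1 Proof of Theorem 1 and Corollary 1

**Part (a): sufficiency.** Use the budget rule. Every reported score above the largest clean score is forged, so the count vector at that point lies in $\mathcal D$. Hence $\hat t$ is at most the largest clean score, which proves boundedness.

By symmetry, assume that the malicious set is contained in $\{1,\dots,K_m\}$. Let $X$ and $Z$ be the clean and reported counts at $t_\alpha$. If $m(\hat t)>\alpha$, then $Z\in\mathcal D$ by (2). The vector $d=(X-Z)_+$ lies in $\mathcal D$ and is supported on the malicious set. Also $X-d=\min\{X,Z\}\in\mathcal D$. So $E$ occurs, which proves validity.

**Part (b): necessity.** Suppose $\mathbb P[E]>\beta$, and consider a bounded rule. The probability of $E$ is a polynomial in the binomial parameter, so it still exceeds $\beta$ at some $v>\alpha$.

For a positive integer $J$, generate scores $V_{ki}+J\zeta_{ki}$, where the $V_{ki}$ are uniform on $[0,1]$ and the $\zeta_{ki}$ are Bernoulli$(v)$, all independent. Put $X_k=\sum_i\zeta_{ki}$. On $E$, the attacker subtracts $J$ from $d_k$ of the shifted scores of client $k$.

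The reported data then differ from the data set $(V_{ki})$ in a pattern $d'\in\mathcal D$. By boundedness, $\hat t\le W<\infty$, where $W$ is the supremum of the rule over all integers $J\ge1$ and all such shift patterns applied to $(V_{ki})$. As $W$ does not depend on $J$, we have $\mathbb P[E\cap\{W<J\}]>\beta$ for large $J$. On this event $m(\hat t)\ge v>\alpha$, so the rule is not valid. ∎

**Proof of Corollary 1.** The event $E$ forces $X_k\le2b$ for $k\le K_m$ and $X_k\le b$ for all other $k$. These conditions are also sufficient when $K_m=K$ and $B=bK$. This proves (a).

For (b), $E$ requires that at most $K_m$ benign counts are nonzero, that the benign counts sum to at most $B$, and that all counts sum to at most $2B$. By the law of large numbers, $\mathbb P[E]\to0$ if $(1-\varepsilon)\theta>\varepsilon$, if $(1-\varepsilon)\lambda>\gamma$, or if $\lambda>2\gamma$.

Conversely, assume both displayed inequalities. Let $d$ equal $X$ on the first $\min\{K_m,\lceil K/2\rceil\}$ clients and zero elsewhere, and let $d'=X-d$. Put $s=\max\{1-\varepsilon,1/2\}$. After division by $K$, both coordinate sums converge to at most $s\lambda<\gamma$, and the support size of $d'$ converges to $s\theta<\varepsilon$. Thus $\mathbb P[E]\to1$. ∎

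### B.2 The attack

In *world $v$*, scores have law $(1-v)\,\mathrm{Unif}[0,1]+v\,\mathrm{Unif}[1,2]$. A client's *count* is its number of scores above $1$. To change a count by $j$, the attacker replaces $|j|$ randomly chosen scores from one interval by fresh uniform draws from the other.

**Lemma B.1.** *Consider attacks of this form in worlds $p<q$, whose decisions depend only on the counts and on independent randomness. Suppose the two laws of the reported count vector are within total variation distance $\tau$. Then every rule violates $p<m(\hat t)<q$ with probability at least $(1-\tau)/2$ in one of the worlds.*

*Proof.* Given the reported counts, the reported lists have the same law in both worlds. Success requires $\hat t<1$ in world $p$ and $\hat t>1$ in world $q$. So the two success probabilities sum to at most $1+\tau$. ∎

For a law $P$ on the integers, write $P_x$ for its mass at $x$ and $\bar P(x)=\sum_{j\ge x}P_j$.

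**Lemma B.2.** *Let $P,Q$ be positive laws on $\{0,\dots,M\}$ with $Q_x/P_x$ nondecreasing. Put $G=\bar Q-\bar P$, and let $\varepsilon\in(0,1]$ and $\kappa=(1-\varepsilon)/\varepsilon$. Suppose that*
$$g(z):=\kappa G(z)+\bar Q(z+b)\le\bar P(z-b)\qquad(1\le z\le M).\tag{3}$$
*For $1\le x\le M$, define*
$$\pi(x)=\max\Big\{\bar P(x),\ \max_{x\le z\le M}g(z)\Big\},\qquad\chi(x)=\pi(x)-\kappa G(x).$$
*Then $\pi$ and $\chi$ are the tails of laws $P'$ and $Q'$ on $\{0,\dots,M\}$ that satisfy*
$$(1-\varepsilon)P+\varepsilon P'=(1-\varepsilon)Q+\varepsilon Q',$$
$$\bar P(x)\le\pi(x)\le\bar P(x-b),\qquad\bar Q(x+b)\le\chi(x)\le\bar Q(x).\tag{4}$$

*Proof.* The monotone likelihood ratio gives $G\ge0$. The function $\pi$ is nonincreasing, and its bounds follow from (3). Since $\pi\ge g$, we have $\chi(x)\ge\bar Q(x+b)$.

Next we show $\chi\le\bar Q$. The term $\bar P(x)$ in the definition of $\pi(x)$ is at most $\bar Q(x)$, so it suffices to show $g(z)-\kappa G(x)\le\bar Q(x)$ for $z\ge x$. Put $F=1-\bar Q$. The monotone likelihood ratio makes $G/F$ nonincreasing, and (3) gives $\kappa G(z)\le F(z+b)$. Hence
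$$\kappa\big(G(z)-G(x)\big)\le\kappa G(z)\Big(1-\frac{F(x)}{F(z)}\Big)\le F(z+b)-F(x)=\bar Q(x)-\bar Q(z+b),$$
as required.

Set $\pi,\chi,g$ to zero at $M+1$. To see that $\chi$ is nonincreasing, we need
$$\pi(x)-\pi(x+1)\ge\kappa(Q_x-P_x).$$
This is clear if $Q_x\le P_x$. Otherwise $G$ and $g$ are nonincreasing from $x$ onward, so $\pi(x+1)=\max\{\bar P(x+1),g(x+1)\}$.

*Case (1): $\pi(x+1)=g(x+1)$.* Then $\pi(x)-\pi(x+1)\ge g(x)-g(x+1)\ge\kappa(Q_x-P_x)$.

*Case (2): $\pi(x+1)=\bar P(x+1)>g(x+1)$.* Then
$$\kappa\Big(\frac{Q_x}{P_x}-1\Big)\le\kappa\frac{G(x+1)}{\bar P(x+1)}<1,$$
so $\pi(x)-\pi(x+1)\ge P_x\ge\kappa(Q_x-P_x)$.

Finally, the mixture identity is the equation $\varepsilon(\pi-\chi)=(1-\varepsilon)G$. ∎

We turn the lemma into an attack as follows. Each client is malicious independently with probability $\varepsilon$. A malicious client moves its count from law $P$ to $P'$, or from $Q$ to $Q'$, by the quantile coupling. By (4), the move is upward in the first case, downward in the second, and of size at most $b$.

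The reported counts then have the same law in both cases. The expected numbers of changes per client are $\varepsilon\sum_x(\pi-\bar P)(x)$ and $\varepsilon\sum_x(\bar Q-\chi)(x)$. These two *costs* add up to $\sum_xG(x)$.

### B.3 Proof of Theorem 2

**Part (a): certification.** The assumption $\gamma<\Gamma$ means that one of the four strict inequalities below holds. Each persists when $(p,q)$ is slightly narrowed, so it suffices to prove $p\le m(\hat t)\le q$.

Enlarge the malicious set to size $\lfloor\varepsilon K\rfloor$, and fix a small $\xi>0$. All fractions below are relative to $K$. By Hoeffding's inequality, the following holds with probability $1-e^{-\Omega(K)}$, for $v\in\{p,q\}$ and all $z$. The fractions of benign and malicious clients with at least $z$ clean scores above $t_v$ are within $\xi$ of $(1-\varepsilon)T_v(z)$ and $\varepsilon T_v(z)$, respectively. In particular,
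$$N_z(t_p)\le U_z+2\xi,\qquad N_z(t_q)\ge L_z-2\xi.$$
By (2), we need a rule that accepts at $t_p$ and rejects at $t_q$.

*Case (1): $L_z>U_z$ for some $z$.* Accept when $N_z\le(L_z+U_z)/2$.

*Case (2): $\gamma<n(q-p)/2$.* The mean reported count at $t_v$ is within $\gamma+2n\xi$ of $nv$. Accept when it is at most $n(p+q)/2$.

*Case (3): $\gamma<c_\uparrow$.* Accept when $N_z<L_z-2\xi$ for some $z$. This rejects at $t_q$. Suppose it also rejects at $t_p$. Then for all $x\le z$, the fraction of malicious clients reporting a count of at least $x$ is at least
$$(1-\varepsilon)G(z)+\varepsilon T_q(z+b)-3\xi.$$
Before the attack, this fraction was at most $\varepsilon T_p(x)+\xi$. Each replaced score moves one count across at most one level $x$. Summing over $x$ gives $B\ge K(c_\uparrow-4n\xi)$, a contradiction for small $\xi$.

*Case (4): $\gamma<c_\downarrow$.* Accept when $N_z\le U_z+2\xi$ for all $z$. This accepts at $t_p$. Suppose it also accepts at $t_q$. Then for all $z\le x$, the fraction of malicious clients reporting at least $x$ is at most
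$$\varepsilon T_p(z-b)-(1-\varepsilon)G(z)+3\xi.$$
Before the attack, it was at least $\varepsilon T_q(x)-\xi$. So $B\ge K(c_\downarrow-4n\xi)$, again a contradiction.

**Part (b): impossibility.** Since $\Gamma<\infty$, we have $L_z\le U_z$ for all $z$. This is (3) for $P=\mathrm{Bin}(n,p)$ and $Q=\mathrm{Bin}(n,q)$.

Put $s=n(q-p)=\sum_xG(x)$. Lemma B.2 gives a pair of attacks with costs $(c_\uparrow,\,s-c_\uparrow)$. Applying it after the reflection $x\mapsto n-x$, which exchanges the roles of the two worlds, gives a pair with costs $(s-c_\downarrow,\,c_\downarrow)$.

If $c_\uparrow\ge s/2$, use the first pair. If $c_\downarrow\ge s/2$, use the second. Otherwise, a mixture of the two has costs $(s/2,s/2)$. In every case both costs are at most $\Gamma$.

The attacker abstains if the number of selected clients exceeds $K_m$ or the number of changes exceeds $B$. By Hoeffding's inequality, this has probability $e^{-\Omega(K)}$. Lemma B.1 completes the proof. ∎

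### B.4 Proof of Theorem 3: lower bound

In Appendices B.4 and B.5, all implicit constants are universal. Take $p=\alpha(1-\delta)$ and $q=\alpha(1+\delta)$ with $\delta\le1/2$. If Lemma B.1 applies with $\tau<1/2$, then $R\ge\delta$.

Without an attack, the Kullback–Leibler divergence between the worlds is at most
$$\frac{nK(q-p)^2}{q(1-q)}\le16\lambda K\delta^2.$$
Pinsker's inequality gives $R\gtrsim\min\{1,(\lambda K)^{-1/2}\}$. We may therefore assume $\lambda K\ge1$. It remains to treat
$$\delta=c\,\omega,\qquad\omega=\min\{1,E_{\rm pool},E_{\rm med},E_{\rm tail}\},$$
for a small universal $c$. Note that $\omega\le E_{\rm pool}\le\varepsilon b/\lambda$.

**Part (a): censoring and choice of the malicious set.** If $D<1/\alpha$, then $\lambda D\log D\ge\log K$. It follows that $\lambda D\ge1$. Otherwise we would have $D<1/\lambda\le1/\alpha$, and hence $\log K<\log(1/\lambda)$.

Let $M=\min\{n,\lceil1000\lambda D\rceil\}$, so that $M\lesssim\lambda D$. If $M<n$, then $D<1/\alpha$ and
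$$T_q(M)\le(enq/M)^M\le0.01\,D^{-M}\le0.01/K.$$
So in either world, all counts are at most $M$ with probability at least $0.99$.

If $\varepsilon<1/2$, put $\varepsilon'=\max\{\varepsilon/100,\ \varepsilon-5/\sqrt K\}$. By Markov's or Chebyshev's inequality,
$$\mathbb P[\mathrm{Bin}(K,\varepsilon')>K_m]\le0.01.$$
Since $1-2\varepsilon\ge1/K$, we have $1-2\varepsilon'\le11\sqrt{1-2\varepsilon}$, and therefore $\mu(\varepsilon')\gtrsim\mu(\varepsilon)$. If $\varepsilon\ge1/2$, put $\varepsilon'=1$.

Parts (b) and (c) prove, for $1\le z\le M$, that
$$(1-\varepsilon')G(z)\le\varepsilon'\big[T_p(z-b)-T_q(z+b)\big]\quad\text{if }\varepsilon<1/2,\tag{5}$$
$$T_q(z)\le T_p(z-b)\quad\text{if }\varepsilon\ge1/2.\tag{6}$$

**Part (b): counts $z\le8\lambda$.** Here $\lambda\ge1/8$. Suppose $\alpha/2\le v\le v'\le3\alpha/2$, $v'-v\le1/(100n)$ and $j\le17\lambda$. We claim that
$$T_{v'}(j)\le T_v(j-1).\tag{7}$$
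This is trivial unless $1\le j\le n$. In that range,
$$T_{v'}(j)-T_v(j)=\int_v^{v'}\frac{n-j+1}{1-w}f_w(j-1)\,dw\le0.04\,(v'/v)^{j}f_v(j-1)\le f_v(j-1),$$
since $(v'/v)^j\le e^{0.34}$.

Let $\rho=\min\{1,b/\lambda\}/200$, so that $\delta\le\rho/2$ for small $c$. Put $b_0=\min\{b,\lceil\lambda\rceil\}$. Then $z+b_0\le17\lambda$ and $2\rho\alpha\le b_0/(100n)$. Applying (7) $b_0$ times gives
$$T_{\alpha(1+\rho)}(z)\le T_p(z-b),\qquad T_q(z+b)\le T_{\alpha(1-\rho)}(z).\tag{8}$$
The first inequality proves (6).

For (5), let
$$h(u)=\frac d{du}T_{\alpha(1+u)}(z)\ \propto\ (1+u)^{z-1}\big(1-\alpha(1+u)\big)^{n-z}.$$
On $|u|\le\rho$ we have $0\le-(\log h)''\le12\lambda$. Writing $s=(\log h)'(0)$, we get
$$h(0)e^{su-6\lambda u^2}\le h(u)\le h(0)e^{su}.$$
Consequently,
$$G(z)=\int_{-\delta}^{\delta}h\le2h(0)\cosh(s\delta)\,\delta,\qquad\int_{\delta\le|u|\le\rho}h\ge2h(0)\cosh(s\delta)\int_\delta^\rho e^{-6\lambda u^2}du.$$
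By (8), the bracket in (5) is at least $\int_{-\rho}^\rho h$. So (5) follows from
$$\int_\delta^\rho e^{-6\lambda u^2}du\ge\delta\,\frac{1-2\varepsilon'}{\varepsilon'}.\tag{9}$$

*Case (1): $\varepsilon'\le0.4$.* Then $\mu(\varepsilon)\lesssim\varepsilon'$. Put $\rho_0=\min\{\rho,\lambda^{-1/2}\}$. Since $\lambda\ge1/8$, the bounds $\omega\le\varepsilon b/\lambda$ and $\omega\le E_{\rm med}$ give $\omega\lesssim\varepsilon'\rho_0$. For small $c$, the integral in (9) is at least $e^{-6}\rho_0/2\ge\delta/\varepsilon'$.

*Case (2): $\varepsilon'>0.4$.* The integral over $[\delta,2\delta]$ is at least $\delta e^{-24\lambda\delta^2}$. Moreover,
$$\lambda\delta^2\lesssim c^2\mu(\varepsilon')^2\lesssim c^2\log\frac{\varepsilon'}{1-2\varepsilon'}.$$
So (9) holds for small $c$.

**Part (c): counts $8\lambda<z\le M$.** We prove
$$G(z)\le\varepsilon'\big[T_p(z-b)-T_p(z)\big],\tag{10}$$
which implies (5) when $\varepsilon<1/2$ and is (6) when $\varepsilon'=1$.

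The identity
$$T_v(z)=z\binom nz v^z\int_0^1u^{z-1}(1-vu)^{n-z}\,du$$
gives $T_q(z)/T_p(z)\le(q/p)^z\le e^{3\delta z}$. Also, for $j\ge1$,
$$jT_p(j)\le np\,\mathbb P[\mathrm{Bin}(n-1,p)\ge j-1]\le\lambda T_p(j-1).$$
Put $k=\min\{b,z\}$ and $a=z/(e\lambda)\ge e$. Since $z(z-1)\cdots(z-k+1)\ge(z/e)^k$, we obtain $T_p(z-b)\ge a^kT_p(z)$.

Thus (10) holds if $3\delta z\le\log(1+\varepsilon'(a^k-1))$. By concavity, the right side is at least $\psi/200$, where $\psi=\log(1+\varepsilon a^k)$. It suffices to show $\psi/z\gtrsim\omega$. We use $\log(1+a^{k-1})\ge\max\{\log2,\ k/2\}$.

*Case (1): $\varepsilon a\le1$.* Concavity gives $\psi\ge\varepsilon ak/2$, so $\psi/z\gtrsim\varepsilon k/\lambda$. If $k=b$, then $\varepsilon k/\lambda\ge\omega$. If $k=z$, then $\varepsilon k/\lambda\ge\varepsilon\max\{1,1/\lambda\}\gtrsim\omega$. The last step uses $\omega\le E_{\rm med}$ when $\varepsilon\le1/4$, and $\omega\le1$ otherwise.

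*Case (2): $\varepsilon a>1$.* Now $\psi\ge\max\{\log2,\ k/2\}$. If $k=z$, then $\psi/z\ge1/2$. If $k=b$, then
$$\log(2+\varepsilon D^b)\le\log2+\psi+b\log\max\{1,D/a\}\le2\psi(1+D/a)\lesssim\psi D/a,$$
because $a\le M/\lambda\lesssim D$. Hence $\omega\le E_{\rm tail}\lesssim\psi/z$.

**Part (d): completing the attack.** Let $P$ and $Q$ be the laws of the minimum of the count and $M$ in the two worlds. They still have a monotone likelihood ratio. Their tails agree with $T_p$ and $T_q$ up to $M$ and vanish beyond it.

If $\varepsilon<1/2$, then (5) implies (3) with $\varepsilon'$ in place of $\varepsilon$. We use the attack of Lemma B.2.

If $\varepsilon\ge1/2$, then by (6) the quantile coupling of $P$ and $Q$ moves counts by at most $b$. In world $p$, the first $\lceil K/2\rceil$ clients move from $P$ to $Q$. In world $q$, the remaining clients move from $Q$ to $P$.

In both constructions, the reported counts obtained from the censored counts have the same law in the two worlds. The expected number of changes is at most $Kn(q-p)=2\lambda K\delta\le2cB$.

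The attacker abstains if a count exceeds $M$, if too many clients are selected, or if more than $B$ changes are needed. For small $c$, this has probability at most $0.03$ in each world. Lemma B.1 applies with $\tau\le0.06$, so $R\ge c\,\omega$. ∎

### B.5 Proof of Theorem 3: upper bound

We show $R\lesssim(\lambda K)^{-1/2}+E$ for each of the three terms $E$. Since $R\le1$, we may assume that this bound is below a small universal constant. In particular, every $\eta$ chosen below is at most $1/2$. Put $p=\alpha(1-\eta)$ and $q=\alpha(1+\eta)$, and enlarge the malicious set to size $K_m$.

Under any attack, $KN_z(t_p)$ is at most a sum of independent indicators with mean $KU_z$. Likewise, $KN_z(t_q)$ is at least such a sum with mean $KL_z$. By Chebyshev's inequality and (2), the rank-$z$ rule with cutoff $(U_z+L_z)/2$ proves $R\le\eta$ whenever
$$L_z>U_z\quad\text{and}\quad K(L_z-U_z)^2\ge32L_z.\tag{11}$$

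**Part (a): $E_{\rm pool}$.** Use the pooled rule with cutoff $\lambda K$. At $t_p$ and $t_q$, the clean total count has mean $(1\mp\eta)\lambda K$ and variance at most $2\lambda K$. The attack changes it by at most $B$. By Chebyshev's inequality, $\eta=B/(\lambda K)+5/\sqrt{\lambda K}$ suffices.

**Part (b): $E_{\rm med}$.** Assume $\varepsilon<1/2$ and take $z=\lceil\lambda\rceil$. Then $L_z-U_z\ge G(z)/2-\varepsilon$.

*Case (1): $\lambda\le1$.* Here $z=1$, $L_1\le2\lambda$ and
$$G(1)=\int_p^qn(1-v)^{n-1}\,dv\gtrsim\eta\lambda.$$
So (11) holds with $\eta=C(\varepsilon/\lambda+(\lambda K)^{-1/2})$ for a large universal $C$.

*Case (2): $\lambda>1$.* Suppose $\eta\le\lambda^{-1/2}$. For $v\in[p,q]$, Stirling's bound gives
$$f_v(z)\ge\frac1{\sqrt{8z}}\exp\Big(-\frac{(z-nv)^2}{nv(1-v)}\Big)\gtrsim\lambda^{-1/2}.$$
Since $\partial_vT_v(z)=zf_v(z)/v$, we get $G(z)\gtrsim\eta\sqrt\lambda$. Thus (11) holds with $\eta=C(\varepsilon+K^{-1/2})/\sqrt\lambda$, provided that $C(\varepsilon+K^{-1/2})\le1$.

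If this proviso fails, use the rank-$z$ rule with cutoff $1/2$. At each of $t_p$ and $t_q$, a benign count falls on the wrong side of $\lambda$ with probability at most $e^{-\eta^2\lambda/3}$, by Chernoff's bound. An error requires at least $K(1-2\varepsilon)/2$ such clients. By Markov's inequality, the total failure probability is at most $4e^{-\eta^2\lambda/3}/(1-2\varepsilon)$. Therefore
$$R\lesssim\sqrt{\frac{\log(e/(1-2\varepsilon))}{\lambda}}\lesssim\frac{\mu(\varepsilon)+K^{-1/2}}{\sqrt\lambda},$$
where the last step uses $\varepsilon+K^{-1/2}>1/C$.

**Part (c): $E_{\rm tail}$.** Write $x=\lambda D\le n$ and $\ell=\log(2+\varepsilon D^b)$, so that $E_{\rm tail}=\ell/x$. By concavity,
$$\ell\ge\log(1-\varepsilon+\varepsilon2^b)\ge\varepsilon b\log2.$$
If $D<64$, this gives $E_{\rm tail}\gtrsim E_{\rm pool}$, and Part (a) suffices.

Assume $D\ge64$, so that $K\ge D^x$. Since $\ell/x$ is small, we have $x\ge16$. If $\varepsilon>1/2$, we also have $b\le\ell\le x/16$. Take $z=\lceil x/8\rceil$ and $\eta=32\ell/x$. Then $z\le x/4$, and $z+b\le x/4$ when $\varepsilon>1/2$.

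For $1\le j\le x/4$ and $v\ge\alpha/2$,
$$\frac{T_v(j-1)}{T_v(j)}\le1+\frac{j}{(n-j+1)v}\le1+\frac{2D}3\le D.$$
Hence $U_z\le e^\ell T_p(z)$. If $\varepsilon\le1/2$, then $L_z\ge T_q(z)/2$. Otherwise $L_z\ge T_q(z+b)\ge D^{-b}T_q(z)$. In both cases $L_z\ge e^{-\ell}T_q(z)/2$.

By the monotone likelihood ratio,
$$\frac{T_q(z)}{T_p(z)}\ge\frac{f_q(z)}{f_p(z)}\ge e^{2\eta z-8\eta\lambda}\ge e^{\eta x/8}=e^{4\ell}.$$
Since $e^\ell\ge2$, it follows that $L_z\ge2U_z$.

Finally, put $j=\lfloor x/4\rfloor$. Then
$$2L_z\ge T_\alpha(j)\ge(\lambda/j)^j(1-\alpha)^n\ge D^{-x/4}e^{-2\lambda}\ge D^{-x/2}.$$
So $KL_z\ge D^{x/2}/2\ge128$. Together with $L_z\ge2U_z$, this gives (11), and $R\le32E_{\rm tail}$. ∎
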